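# TIGHT ORACLE LOWER BOUNDS FOR CONVEXIFIED NEWTON METHODS IN EQUALITY CONSTRAINED NONCONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang's regularized Newton method makes the Hessian of the Lagrangian positive definite on the whole space before it imposes the constraints. We determine the best dimension-free complexity that this design permits for linear constraints. We consider deterministic methods that may use all derivatives of the objective, but reach the constraint matrix only through matrix-vector products and exact solutions of adaptively chosen subproblems with arbitrary finite, convex, coercive objectives. For objectives with bounded, Lipschitz continuous Hessian, such methods need $\Omega(\varepsilon^{-7/4})$ subproblems or products to find an $\varepsilon$-KKT pair in high dimension. A method that never uses the Hessian attains this order. For indefinite quadratic programs satisfying the second-order sufficient condition, we find the optimal number of calls to within one. The proofs use a Borsuk–Ulam argument that reduces any convex subproblem to one step of a rational Krylov process.

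**Keywords:** constrained optimization; regularized Newton method; convexification; lower complexity bound; resisting oracle

**2010 MR Subject Classification:** 65K05; 90C30; 90C60

## 1 Introduction

We study the problem

$$\min f(x)\quad \text{s.t.}\quad Ax=0, \tag{1.1}$$

where $f:R^n\to R$ is smooth and possibly nonconvex, and $A\in R^{m\times n}$ has full row rank. Lower bounds for (1.1) also apply to any class of nonlinearly constrained problems that contains our examples.

Zhang [1] extended the regularized Newton method of Ueda and Yamashita [2] to equality constraints and proved its global convergence, without a rate. His method shifts the Hessian until it is positive definite on $R^n$ and then solves a convex quadratic program. The two alternatives discussed in [1], the modified Newton and quasi-Newton methods, also solve convex subproblems. It is natural to ask how much a better choice of subproblem could gain.

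Particular convexifications are known to be slow. Jarre [3] showed this for projection onto the semidefinite cone, and Diehl, Jarre and Vogelbusch [4] showed a loss of superlinear convergence with convex conic subproblems. Convexifications built from the entries of the constraint matrix can avoid such losses [5]. With nonconvex cubic subproblems, $O(\varepsilon^{-3/2})$ iterations suffice [6, 7].

Oracle lower bounds are known for matrix-vector products [8, 9], for Euclidean proximal steps [10], and for Euclidean projections onto an unknown convex set [11]. For unconstrained problems with Lipschitz Hessian, Zhou [12] recently raised the deterministic first-order lower bound from the $\varepsilon^{-12/7}$ of [13] to $\varepsilon^{-7/4}$. These results do not cover the method of [1]. That method uses exact Hessians, and it solves linear systems involving $A$ in a metric that changes at each iteration and can be arbitrarily ill conditioned.

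Our purpose is to prove lower bounds that allow exact derivatives and any sequence of finite, coercive convex subproblems, quadratic or not. We assume that the method is deterministic, that it sees $A$ only through these subproblems and through products, and that the dimension is large. The results are as follows.

(i) For objectives with bounded, Lipschitz Hessian, the optimal number of calls to the constraint oracle has order $\varepsilon^{-7/4}$ (Theorems 3.1 and 4.1). Identity matrices attain this order, so exact Hessians bring no worst-case gain to this class of methods.

(ii) For indefinite quadratic programs satisfying the second-order sufficient condition, the optimal error after $k$ calls lies between two consecutive Chebyshev bounds (Theorems 3.2 and 4.2). A shifted Hessian of the kind used in [1] is optimal to within one call when combined with Chebyshev step lengths. The unmodified Newton system solves these problems in one step.

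The new ingredient is the treatment of an arbitrary convex subproblem in Lemmas 3.2 and 3.3. Resisting oracles and the Chebyshev argument are due to Nemirovsky [8], and rational Krylov spaces to Ruhe [14]. Our nonconvex example uses the flat gates of Carmon et al. [15] and Zhou's idea [12] of placing long quadratic blocks between nonlinear links.

Throughout, $\|\cdot\|$ is the Euclidean norm or the operator norm it induces. We write $\mathcal P_k$ for the real polynomials of degree at most $k$, with $\mathcal P_{-1}=\{0\}$, and $T_k$ for the Chebyshev polynomial of degree $k$. A map $G$ is $\sigma$-strongly monotone if $\sigma>0$ and $(G(y)-G(y'))^T(y-y')\ge\sigma\|y-y'\|^2$ for all $y,y'$.

Section 2 describes the methods and the problems. Section 3 proves the lower bounds, and Section 4 shows that they are attained.

## 2 Description of the Methods

A *convexifying method* is a deterministic procedure that knows $n$, $m$ and the constants of the problem class. It makes requests of the following three kinds, each depending arbitrarily on the earlier answers, and then outputs a pair $(x,\lambda)$.

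**Evaluation.** Submit $x$. Receive $f(x)$ and the derivatives of $f$ at $x$ of every order that exists.

**Product.** Submit $(x,\lambda)$. Receive $Ax$ and $A^T\lambda$.

**Convex solve.** Submit $r\in R^m$ and a convex coercive function $\varphi:R^n\to R$. Receive $d$, $\delta$ and $A^T\delta$, where

$$Ad=r,\qquad -A^T\delta\in\partial\varphi(d). \tag{2.1}$$

Products and convex solves are called *calls*. If (2.1) has several solutions, any of them may be returned, and a guarantee must hold for every choice. All other computation is free.

**Remark 2.1** For (1.1), Algorithm A of [1] uses $g_k=\nabla f(x_k)$, $H_k=\nabla^2f(x_k)$ and

$$W_k=H_k+\big[\max\{0,-\lambda_{\min}(H_k)\}+\min\{\beta,\|g_k+A^T\lambda_k\|+\|Ax_k\|\}\big]I.$$

Its linear system is (2.1) with $\varphi(d)=\frac12d^TW_kd+(g_k+A^T\lambda_k)^Td$ and $r=-Ax_k$. After one initial product, $Ax_k$ and $A^T\lambda_k$ are known by linearity. So each iteration costs one call, and the line search costs only evaluations.

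The modified Newton method of [1], eigenvalue clipping, damped BFGS updates and coercive convex cubic models also fit the definition, with any step rule and any memory. Methods that form $H_k+tA^TA$, compute a null-space basis, or test the inertia of an indefinite KKT matrix use information that is not free in this model.

We consider two classes of problems.

**Assumption 2.1** The function $f$ is twice differentiable, $\|\nabla^2f\|\le L$ on $R^n$, and $\nabla^2f$ is $\rho$-Lipschitz. Moreover, $f(0)-\inf_{Ax=0}f(x)\le\Delta$, and the singular values of $A$ lie in $[1,\sqrt2]$.

For this class, $(x,\lambda)$ is an *$\varepsilon$-KKT pair* if

$$\|\nabla f(x)+A^T\lambda\|\le\varepsilon,\qquad L\|Ax\|\le\varepsilon. \tag{2.2}$$

The stopping test of [1] with tolerance $\varepsilon/\max\{1,L\}$ implies (2.2). As in [12, 15], no uniform bound on $\|\nabla f\|$ is imposed.

**Assumption 2.2** We have $f(x)=\frac12x^THx+g^Tx$, where $H$ and $g$ are known to the method. For constants $\ell>0$ and $0<\gamma<L$,

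$$-\ell I\preceq H\preceq LI,\qquad u^THu\ge\gamma\|u\|^2\ \text{ whenever } Au=0.$$

The solution $x^*$ is nonzero.

For this class we use the seminorm $|x|_*=(x^T(H+\ell I)x)^{1/2}$, which is a norm on the null space of $A$. Let $e_k$ be the infimum, over convexifying methods making at most $k$ calls, of the supremum of $|x-x^*|_*/|x^*|_*$ over problems of all dimensions. Put

$$\kappa=\frac{L(\gamma+\ell)}{\gamma(L+\ell)}>1. \tag{2.3}$$

## 3 Lower Complexity Bounds

All our examples have $n=2m$, $x=(p,q)\in R^m\times R^m$, and

$$A=[B,\,-I],\qquad B=F_2\Sigma F_1^T. \tag{3.1}$$

Here $\Sigma$ is a fixed positive definite diagonal matrix of order $D$. The pair $F=(F_1,F_2)$ consists of $m\times D$ matrices with orthonormal columns, and it is chosen while the method runs.

We first describe the part of $R^D$ that the method has discovered. Let $X$ be a $\Sigma$-invariant subspace, let $a\perp X$, and let

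$$\omega(t)=\prod_{i=1}^k(1-\theta_i+\theta_it),\qquad \theta_i\in[0,1].$$

A *frame of degree $k$ based on $(X,a)$* is a pair of subspaces

$$V=X+\omega(\Sigma^2)^{-1}\mathcal P_k(\Sigma^2)a,\qquad U=X+\Sigma\,\omega(\Sigma^2)^{-1}\mathcal P_{k-1}(\Sigma^2)a.$$

Every frame satisfies $\Sigma U\subset V$ and $U\subset\Sigma V$. Appending a number $\theta\in[0,1]$ to $\theta_1,\dots,\theta_k$ gives a *successor* $(V',U')$ of degree $k+1$. With $R_\theta=(1-\theta)I+\theta\Sigma^2$,

$$V'\supset V+R_\theta^{-1}V+R_\theta^{-1}\Sigma^2V,\qquad U'=R_\theta^{-1}\Sigma V\supset U. \tag{3.2}$$

A *state* consists of a frame, a pair $F$, and subspaces $Y_1,Y_2\subset R^m$ such that

$$F_1V\subset Y_1,\quad F_1^TY_1\subset V,\quad F_2U\subset Y_2,\quad F_2^TY_2\subset U.$$

A pair $F'$ with orthonormal columns is *compatible* with the state if $F_i'^Ty=F_i^Ty$ for all $y\in Y_i$, $i=1,2$. Equivalently, $F_1'=F_1$ on $V$, $F_1'V^\perp\perp Y_1$, $F_2'=F_2$ on $U$, and $F_2'U^\perp\perp Y_2$. Indeed, for $\xi\in V$ the identity $F_1'^TF_1\xi=\xi$ forces $F_1'\xi=F_1\xi$, because both are isometries. The remaining implications are immediate. The compatible pairs form a compact set.

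We start from a frame of degree zero, any $F$, and $Y_1=F_1V$, $Y_2=F_2U$. Suppose that $F'$ is compatible, that $(V',U')$ is a frame with $V'\supset V$ and $U'\supset U$, and that $F_1'^Tp\in V'$ and $F_2'^T\delta\in U'$. To *record* $(p,\delta)$ is to pass to the state with this frame, the pair $F'$, and

$$Y_1'=Y_1+F_1'V'+\operatorname{span}\{p\},\qquad Y_2'=Y_2+F_2'U'+\operatorname{span}\{\delta\}.$$

A pair compatible with the new state is compatible with all earlier states. After $t$ nonzero records we have $\dim Y_i\le D+t$. We will always take

$$m\ge5D+t+5, \tag{3.3}$$

where $t$ bounds the total number of nonzero records. Hence $\dim Y_i^\perp\ge4D+5$ at all times.

We need a standard product version of the Borsuk–Ulam theorem (see [16]).

**Lemma 3.1** If $\psi:S^{2\nu}\times S^{2\nu}\to R^\nu$ is continuous, then there is a point $(v,u)$ at which the four vectors $\psi(\pm v,\pm u)$ coincide.

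**Proof** Form the three sums of $\psi(i v,j u)$ over $i,j\in\{-1,1\}$ with weights $i$, $j$ and $ij$. It suffices to find a common zero. The sums define a section of a rank $3\nu$ vector bundle over $RP^{2\nu}\times RP^{2\nu}$. This bundle is the direct sum of $\nu$ copies of each of the two tautological line bundles and $\nu$ copies of their tensor product. Its top Stiefel–Whitney class is

$$x^\nu y^\nu(x+y)^\nu\in\mathbb F_2[x,y]/(x^{2\nu+1},y^{2\nu+1}).$$

The coefficient of $x^{2\nu}y^\nu$ is one, so the class is nonzero. Therefore every section has a zero [17, §4].

The next lemma is the main step. It chooses the undiscovered directions so that an arbitrary strongly monotone map acts on each of their two blocks as a nonnegative scalar.

**Lemma 3.2** Fix a state, and let $G:R^{2m}\to R^{2m}$ be continuous and $\sigma$-strongly monotone. There are a compatible pair $F'$, a number $\theta\in[0,1]$ and vectors $p,\delta$ such that, with $B'=F_2'\Sigma F_1'^T$,

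$$(p,\delta)=G(-B'^T\delta,\;B'p) \tag{3.4}$$

and

$$R_\theta F_1'^Tp\in V,\qquad R_\theta F_2'^T\delta\in\Sigma V. \tag{3.5}$$

**Proof** *Step 1: symmetrization.* Let $\mathcal W=V\times U\times R\times R$ and $\nu=\dim\mathcal W\le2D+2$. Choose subspaces $Z_i\subset Y_i^\perp$ of dimension $2\nu+1$. For unit vectors $v\in Z_1$ and $u\in Z_2$, define an isometry $E_{v,u}:\mathcal W\to R^{2m}$ by

$$E_{v,u}w=(F_1w_1+w_3v,\;F_2w_2+w_4u).$$

Put

$$G_{v,u}=E_{v,u}^T\circ G\circ E_{v,u},\qquad \bar G=\tfrac14\sum_{\pm,\pm}G_{\pm v,\pm u}.$$

The map $\bar G=(\bar G_1,\dots,\bar G_4)$ is $\sigma$-strongly monotone and commutes with the reflections of $w_3$ and of $w_4$. Comparing a point with its reflection gives, for $i=3,4$,

$$\bar G_i(w)\ge\sigma w_i\ \text{ if } w_i\ge0,\qquad \bar G_i(w)=0\ \text{ if } w_i=0. \tag{3.6}$$

*Step 2: a problem in $R^{2D}$.* Write $y\in R^D\times R^D$ as $y=(\xi+\xi',\zeta+\zeta')$, with $\xi\in V$, $\xi'\perp V$, $\zeta\in U$ and $\zeta'\perp U$. Set $w(y)=(\xi,\zeta,\|\xi'\|,\|\zeta'\|)$ and

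$$\hat G(y)=(\bar G_1+s_1\xi',\;\bar G_2+s_2\zeta'),\qquad s_1=\frac{\bar G_3}{\|\xi'\|},\quad s_2=\frac{\bar G_4}{\|\zeta'\|}.$$

Here $\bar G$ is evaluated at $w(y)$, and a quotient with zero denominator is taken to be zero. By (3.6), $s_1,s_2\ge0$, and $\hat G$ is jointly continuous in $(y,v,u)$.

For unit vectors $e,e'$ and nonnegative numbers $c,c',t,t'$,

$$(ce-c'e')^T(te-t'e')\ge(c-c')(t-t').$$

Apply this with $c=\bar G_3-\sigma\|\xi'\|$ and $t=\|\xi'\|$ at two points, and likewise in the second block. Since $\bar G-\sigma I$ is monotone, so is $\hat G-\sigma I$.

The matrix $S$ defined by $S(z_1,z_2)=(-\Sigma z_2,\Sigma z_1)$ is invertible and skew-symmetric. Thus $\hat G-S^{-1}$ is continuous and $\sigma$-strongly monotone, and it has a unique zero $y(v,u)$ [18, §6.4]. This zero is unchanged when $v$ or $u$ changes sign. It is continuous in $(v,u)$, because for $y_0=y(v_0,u_0)$,

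$$\sigma\|y(v,u)-y_0\|\le\|\hat G_{v,u}(y_0)-\hat G_{v_0,u_0}(y_0)\|.$$

*Step 3: choice of directions.* Apply Lemma 3.1 to $\psi(v,u)=G_{v,u}(w(y(v,u)))$. We obtain $(v,u)$ such that, with $y=y(v,u)$ and $w=w(y)$,

$$G_{v,u}(w)=\bar G(w). \tag{3.7}$$

Set $(p,\delta)=G(E_{v,u}w)$. Let $F_1'=F_1$ on $V$, and let $F_1'(\xi'/\|\xi'\|)=v$ if $\xi'\ne0$. Map the orthogonal complement of $V+\operatorname{span}\{\xi'\}$ isometrically into $(Y_1+\operatorname{span}\{v,p\})^\perp$. Define $F_2'$ in the same way from $U,\zeta',u,Y_2,\delta$. This pair is compatible.

Write $\tilde p=F_1'^Tp$ and $\tilde\delta=F_2'^T\delta$. The construction and (3.7) give

$$(F_1'y_1,F_2'y_2)=E_{v,u}w,\qquad(\tilde p,\tilde\delta)=\hat G(y)=S^{-1}y.$$

Hence $y=(-\Sigma\tilde\delta,\Sigma\tilde p)$ and $(-B'^T\delta,B'p)=E_{v,u}w$. This proves (3.4).

*Step 4: the inclusions.* The formula for $\hat G$ shows that

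$$\tilde p+s_1\Sigma\tilde\delta\in V,\qquad\tilde\delta-s_2\Sigma\tilde p\in U.$$

Eliminating one unknown at a time, we obtain

$$(I+s_1s_2\Sigma^2)\tilde p\in V+\Sigma U=V,\qquad(I+s_1s_2\Sigma^2)\tilde\delta\in U+\Sigma V=\Sigma V.$$

So (3.5) holds with $\theta=s_1s_2/(1+s_1s_2)$.

We now show that each call raises the degree of the frame by one only.

**Lemma 3.3** Fix a state.

(a) For any $p\in R^m$, the pair $(p,0)$ can be recorded without changing the frame.

(b) For any call, one record leads to a state whose frame is a successor of the present one, and there is a single answer that is valid for every pair compatible with the new state.

**Proof** For (a), keep $F_1$ on $V$ and map $V^\perp$ isometrically into $(Y_1+\operatorname{span}\{p\})^\perp$.

For (b), we first find a compatible $F'$, a number $\theta$ and vectors $(p,\delta)$ satisfying (3.5).

For a product at $((p,q),\lambda)$, put $\delta=\lambda$. Apply the construction in (a) to both $p$ and $\delta$. Since $U\subset\Sigma V$, (3.5) holds with $\theta=0$.

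For a convex solve, replace $\varphi(p,q)$ by $\varphi(p,q-r)$, so that we may assume $r=0$. Then (2.1) asks for $d=(p,B'p)$ with

$$(-B'^T\delta,\delta)\in\partial\varphi(p,B'p). \tag{3.8}$$

Suppose first that $\varphi$ is strongly convex with Lipschitz gradient. Define $G(\xi,q)=(p,\nabla_q\varphi(p,q))$, where $p$ is the unique solution of $\nabla_p\varphi(p,q)=\xi$. This map is continuous. For two arguments, with corresponding points $x=(p,q)$ and $x'=(p',q')$,

$$(G(\xi,q)-G(\xi',q'))^T(\xi-\xi',q-q')=(x-x')^T(\nabla\varphi(x)-\nabla\varphi(x')).$$

The right side is at least a positive multiple of $\|x-x'\|^2$. Also, $\|(\xi-\xi',q-q')\|$ is at most a multiple of $\|x-x'\|$. Thus $G$ is strongly monotone. Lemma 3.2 applies, and (3.4) is exactly (3.8).

For general $\varphi$, apply this case to

$$\varphi_j(x)=\min_z\Big\{\varphi(z)+\frac j2\|x-z\|^2\Big\}+\frac{\|x\|^2}{2j},\qquad j=1,2,\dots.$$

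These functions converge to $\varphi$ locally uniformly. They have a common coercive minorant, namely the Moreau envelope of $\varphi$ with parameter one. The resulting minimizers $d_j$ satisfy $\varphi_j(d_j)\le\varphi_j(0)\le\varphi(0)$, so they are bounded. Convex functions that are locally uniformly bounded have locally uniformly bounded gradients. Hence $\delta_j=\nabla_q\varphi_j(d_j)$ is bounded as well.

Take a convergent subsequence of the corresponding $(F',\theta,p,\delta)$. Compatibility, (3.5) and the subgradient inequality pass to the limit. This gives (3.8) for $\varphi$.

In all cases, let $(V',U')$ be the successor determined by $\theta$. By (3.2) and (3.5),

$$F_1'^Tp\in V',\quad\Sigma F_1'^Tp\in U',\quad F_2'^T\delta\in U',\quad\Sigma F_2'^T\delta\in V'.$$

Record $(p,\delta)$. These inclusions show that every pair compatible with the new state gives the same vectors $Bp$ and $B^T\delta$. The answer and its validity depend on $B$ only through these two vectors.

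Convexity has confined the zeros of $\omega$ to $(-\infty,0]$. Such denominators do not help in approximating the solution.

**Lemma 3.4** Let $M=c_1I-c_2\Sigma^2\succ0$, with $c_1,c_2>0$. Every frame of degree $k$ based on $(X,a)$ satisfies

$$\operatorname{dist}(M^{-1}a,V)\ge\min_{\pi\in\mathcal P_k}\|M^{-1}a-\pi(M)a\|.$$

**Proof** The space $X$ is orthogonal to every vector obtained by applying a function of $\Sigma$ to $a$, so it can be ignored. Put $\mu(t)=c_1-c_2t$ and $t_*=c_1/c_2$. For $\pi\in\mathcal P_k$, the polynomial $(\omega-\mu\pi)/\omega(t_*)$ has degree at most $k+1$ and equals one at $t_*$. It therefore equals $1-\mu\hat\pi$ for some $\hat\pi\in\mathcal P_k$. Thus

$$\frac1{\mu(t)}-\frac{\pi(t)}{\omega(t)}=\frac{\omega(t_*)}{\omega(t)}\Big(\frac1{\mu(t)}-\hat\pi(t)\Big).$$

The spectrum of $\Sigma^2$ lies in $(0,t_*)$, where $0<\omega(t)\le\omega(t_*)$. Comparing coordinates proves the result.

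The following facts about polynomial approximation are classical. We include the short proofs.

**Lemma 3.5** (a) For $N\ge1$, there are a diagonal matrix $M$ of order $N+2$ with spectrum in $[1,1+16N^2]$ and a unit vector $a$ such that

$$\|M^{-1}a-\pi(M)a\|\ge\tfrac18\qquad\text{for all }\pi\in\mathcal P_N.$$

(b) For $0<u<v$ and $k\ge0$, there are a diagonal matrix $M$ of order $k+2$ with spectrum in $[u,v]$ and a vector $a\ne0$ such that

$$\|M^{-1}a-\pi(M)a\|\ge\frac{\|M^{-1}a\|}{T_{k+1}\big(\frac{v+u}{v-u}\big)}\qquad\text{for all }\pi\in\mathcal P_k.$$

**Proof** (a) Let $\pi_*\in\mathcal P_N$ be the best uniform approximation to $1/t$ on $[1,1+16N^2]$, with error $E\le1$. Then $|\pi_*|\le2$ on this interval, and Markov's inequality gives $|\pi_*'|\le1/4$. Comparing the values at $1$ and $2$ gives $1/2\le2E+1/4$. So $E\ge1/8$.

By the alternation theorem, the error takes the values $\pm E$ alternately at points $t_0<\dots<t_{N+1}$. Let $w_i$ be proportional to $1/\prod_{j\ne i}(t_i-t_j)$, with $\sum|w_i|=1$. These weights alternate in sign and annihilate $\mathcal P_N$. Hence

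$$\Big|\sum_iw_i\big(1/t_i-\pi(t_i)\big)\Big|=E\qquad\text{for all }\pi\in\mathcal P_N.$$

Take $M=\operatorname{diag}(t_i)$ and $a_i=|w_i|^{1/2}$, and apply the Cauchy–Schwarz inequality.

(b) Let $t_0,\dots,t_{k+1}$ be the extremal points of $T_{k+1}$ transplanted to $[u,v]$, and let $l_i$ be their Lagrange polynomials. The numbers $l_i(0)$ alternate in sign, so

$$\tau:=\sum_i|l_i(0)|=T_{k+1}\Big(\frac{v+u}{v-u}\Big).$$

Take $M=\operatorname{diag}(t_i)$ and $a_i=t_i|l_i(0)|^{1/2}$. Then $\|M^{-1}a\|^2=\tau$. For $P(t)=1-t\pi(t)$,

$$1=P(0)\le\sum_i|l_i(0)|\,|P(t_i)|\le\sqrt\tau\,\|M^{-1}a-\pi(M)a\|,$$

which is the claim.

Next, we build the nonconvex objective. Fix integers $N,J\ge1$ and write $R^D=X_1\oplus\dots\oplus X_J$, with $\dim X_j=N+2$. Let $M$ be block diagonal, with the matrix of Lemma 3.5(a) in each block. Let $a_j\in X_j$ be the corresponding unit vector. Define $\Sigma$ by

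$$M=18N^2(I-\Sigma^2). \tag{3.9}$$

Then $M\succeq I$ and $0\prec\Sigma\prec I$.

Fix two nondecreasing $C^\infty$ functions $\Psi$ and $\chi$. We require $\Psi=0$ on $(-\infty,1/4]$ and $\Psi=1$ on $[1/2,\infty)$. We require $\chi=0$ on $(-\infty,-3]$, $\chi'=1$ on $[-2,2]$, and $\chi$ constant on $[3,\infty)$. Given vectors $b_j\in X_j$ with

$$b_j^Ta_j=0,\qquad b_j^TM^{-1}a_j=1,\qquad\|b_j\|\le8, \tag{3.10}$$

define

$$h(y)=-\chi(a_1^Ty)-\sum_{j=2}^J\Psi(b_{j-1}^Ty)\,\chi(a_j^Ty). \tag{3.11}$$

**Lemma 3.6** There is an absolute constant $C\ge1$ such that $-CJ\le h\le0$ and $\|\nabla^ih\|\le C$ for $i=2,3,4$. Moreover,

$$b_J^Ty=0\quad\Longrightarrow\quad\|My+\nabla h(y)\|>\tfrac1{16}.$$

**Proof** The bounds on $h$ follow from the boundedness of $\Psi$ and $\chi$. The vectors $a_j,b_j$ are mutually orthogonal and have norms at most $8$. With $b_0=0$ and absolute constants $C_i$, we have for $i\ge2$

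$$|\nabla^ih(y)[z,\dots,z]|\le C_i\sum_j\big((b_{j-1}^Tz)^2+(a_j^Tz)^2\big)^{i/2}\le C_i8^i\|z\|^i.$$

Polarization gives the bounds on the derivatives.

Suppose that $b_J^Ty=0$, and let $j$ be the first index with $b_j^Ty<1/2$. The $X_j$-component of $My+\nabla h(y)$ is

$$z=My_j-\alpha a_j-\eta b_j,$$

where $\alpha=\chi'(a_j^Ty)\ge0$ and $\eta=\Psi'(b_j^Ty)\chi(a_{j+1}^Ty)\ge0$, with $\eta=0$ if $j=J$. Thus

$$y_j=M^{-1}z+\alpha M^{-1}a_j+\eta M^{-1}b_j.$$

We have $a_j^TM^{-1}a_j\le1$. By (3.10) and the Cauchy–Schwarz inequality, $b_j^TM^{-1}b_j\ge1$.

Assume that $\|z\|\le1/16$. Multiplying by $b_j^T$ gives $1/2>-1/2+\alpha+\eta$, so $\alpha+\eta<1$. Multiplying by $a_j^T$ then gives $|a_j^Ty|\le1/16+\alpha+\eta<2$. Hence $\alpha=1$, a contradiction.

We can now prove the main result.

**Theorem 3.1** There are absolute constants $c_0,C_0>0$ with the following property. Let $L,\rho,\Delta>0$, and let

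$$0<\varepsilon\le c_0\min\{L^2/\rho,\;(\rho\Delta^2)^{1/3}\},\qquad K=\Delta L^{1/2}\rho^{1/4}\varepsilon^{-7/4}. \tag{3.12}$$

Let $K'\ge0$ and $m\ge C_0K+K'$ be integers, and let $n=2m$. Consider any convexifying method that makes at most $c_0K$ calls and at most $K'$ evaluations. Then there are a problem satisfying Assumption 2.1, with $f\in C^\infty$, and valid answers for which the output is not an $\varepsilon$-KKT pair.

**Proof** With $C$ from Lemma 3.6, define $\mu,\tau>0$ and $N,J$ by

$$\mu\tau=48\varepsilon,\qquad\frac{C\mu}{\tau}=\rho,\qquad N=\Big\lfloor\sqrt{\frac{L}{19C\mu}}\Big\rfloor,\qquad J=\Big\lfloor\frac{\Delta}{C\mu\tau^2}\Big\rfloor.$$

For small enough $c_0$, (3.12) gives $N,J\ge1$. Up to absolute constant factors, $N$ equals $L^{1/2}(\varepsilon\rho)^{-1/4}$ and $J$ equals $\Delta\rho^{1/2}\varepsilon^{-3/2}$. We may therefore choose the constants so that $c_0K\le JN$ and $22JN\le C_0K$.

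Adding dummy calls, assume that the method makes exactly $JN$ calls. We will make at most $JN+K'+1$ nonzero records, and $D\le3JN$. So (3.3) holds.

The problem has the constraint (3.1), with $\Sigma$ from (3.9), and the objective

$$f(p,q)=9N^2\mu\big(\|p\|^2-\|q\|^2\big)+\mu\tau^2h(F_1^Tp/\tau). \tag{3.13}$$

Consider any $F$ and any $b_j$ satisfying (3.10). Then $\|\nabla^2f\|\le(18N^2+C)\mu\le L$ and $\|\nabla^3f\|\le C\mu/\tau=\rho$. Since $\|B\|\le1$, the quadratic term is nonnegative on the feasible set, and the initial gap is at most $CJ\mu\tau^2\le\Delta$. Also, $AA^T=I+BB^T$. Thus Assumption 2.1 holds.

*The phases.* Divide the run into $J$ consecutive phases of $N$ calls each. The output belongs to the last phase. Phase $j$ starts with the frame of degree zero based on $(X_1+\dots+X_{j-1},a_j)$. For $j>1$ this frame contains the preceding one, and we pass to it by recording $(0,0)$.

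Answer each call by Lemma 3.3(b). For an evaluation at $(p,q)$, record $(p,0)$ by Lemma 3.3(a). Then return the value and derivatives of (3.13), keeping only the first $j$ terms of (3.11). These terms involve only $a_1,\dots,a_j$ and $b_1,\dots,b_{j-1}$. Those vectors have already been chosen and lie in $V$, so their images under $F_1$ never change. Record the $p$-component of the output in the same way.

At the end of phase $j$, the frame has degree $N$. Call its first space $V^{(j)}$. Let $z_j$ be the component of $M^{-1}a_j$ orthogonal to $V^{(j)}$. Then $z_j\in X_j$, and Lemmas 3.4 and 3.5(a) give $\|z_j\|\ge1/8$. Put

$$b_j=z_j/\|z_j\|^2.$$

Since $a_j\in V^{(j)}$, this vector satisfies (3.10).

*Consistency.* Take the final pair $F$ and the vectors $b_j$ just chosen. All calls were answered correctly, by Lemma 3.3. A point evaluated in phase $j$ satisfies

$$F_1^Tp\in V^{(j)}\subset X_1+\dots+X_j.$$

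Hence $b_i^TF_1^Tp=0$ for all $i\ge j$. Since $\Psi$ vanishes near zero, the omitted terms of (3.11) vanish in a neighborhood of that point. So all evaluations were also answered correctly.

*The output.* Let $((p,q),\lambda)$ be the output, and put

$$y=F_1^Tp/\tau,\qquad z=\nabla_pf(p,q)-18N^2\mu B^TBp.$$

Then $b_J^Ty=0$ and $F_1^Tz=\mu\tau(My+\nabla h(y))$. Lemma 3.6 gives $\|z\|>3\varepsilon$.

On the other hand, write $\nabla f(x)+A^T\lambda=(r_1,r_2)$. Then $r_1=\nabla_pf+B^T\lambda$ and $r_2=-18N^2\mu q-\lambda$, so

$$z=r_1+B^Tr_2-18N^2\mu B^TAx.$$

If (2.2) held, we would have $\|z\|\le(\sqrt2+1)\varepsilon<3\varepsilon$. Therefore the output is not an $\varepsilon$-KKT pair.

**Remark 3.1** The number of evaluations affects only the required dimension, so extra derivative evaluations or more accurate line searches do not improve the bound. The theorem also implies the order of the first-order lower bound in [12] for Lipschitz Hessians. Indeed, a gradient of $p\mapsto f(p,Bp)$ costs one evaluation and two products.

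**Remark 3.2** Replace the Lipschitz condition on $\nabla^2f$ by the condition that $\nabla^3f$ is $\rho_3$-Lipschitz. The same proof, with $C\mu/\tau^2=\rho_3$, gives the lower bound $\Omega(\Delta L^{1/2}\rho_3^{1/6}\varepsilon^{-5/3})$ for small $\varepsilon$.

A single phase suffices for quadratic programs.

**Theorem 3.2** Under Assumption 2.2, for every $k\ge0$,

$$e_k\ge\frac1{T_{k+1}\big(\frac{\kappa+1}{\kappa-1}\big)}\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{k+1}.$$

The bound already holds for problems with $n=2m$, for each $m\ge6k+16$.

**Proof** Fix $v\in(L/\kappa,L)$, and take $M$ and $a$ from Lemma 3.5(b) on $[L/\kappa,v]$. Define $\Sigma\succ0$ by $M=LI-\ell\Sigma^2$. Start from the frame of degree zero based on $(\{0\},a)$, and put

$$H=\operatorname{diag}(LI,-\ell I),\qquad g=(-F_1a,0).$$

These data are the same for all compatible pairs. By (2.3),

$$\|B\|^2\le\frac{L-L/\kappa}{\ell}=\frac{L-\gamma}{\gamma+\ell}.$$

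Hence $L\|p\|^2-\ell\|Bp\|^2\ge\gamma(\|p\|^2+\|Bp\|^2)$, and Assumption 2.2 holds. The solution has $p^*=F_1M^{-1}a$, and $|(p,q)|_*^2=(L+\ell)\|p\|^2$.

Answer the $k$ calls by Lemma 3.3(b), and record the $p$-component of the output by Lemma 3.3(a). Evaluations need no records, since $f$ is known. Condition (3.3) holds with $D=k+2$ and $t=k+1$. The output satisfies $F_1^Tp\in V$ for a frame of degree $k$. By Lemmas 3.4 and 3.5(b),

$$\frac{|x-x^*|_*}{|x^*|_*}\ge\frac{\operatorname{dist}(M^{-1}a,V)}{\|M^{-1}a\|}\ge\frac1{T_{k+1}\big(\frac{v+L/\kappa}{v-L/\kappa}\big)}.$$

Let $v\uparrow L$. The last inequality in the theorem follows from

$$T_j\Big(\frac{\kappa+1}{\kappa-1}\Big)=\frac{\vartheta^j+\vartheta^{-j}}2,\qquad\vartheta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

## 4 Sharpness of the Bounds

Both lower bounds are attained by known iterations, once these are written as convexifying methods.

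**Theorem 4.1** Under Assumption 2.1 and (3.12), with $c_0$ small enough, some convexifying method finds an $\varepsilon$-KKT pair with $O(K)$ calls and $O(K)$ gradient evaluations. Each call is a quadratic program whose matrix is the identity.

**Proof** We use the following result of Li and Lin [19]. Let a function on a Euclidean space have $L$-Lipschitz gradient, $\rho$-Lipschitz Hessian and initial gap at most $\Delta$. In the range (3.12), their deterministic restarted accelerated gradient method finds a point with gradient norm at most $\varepsilon$ using $O(K)$ gradients. The method uses only linear combinations and norms of iterates and gradients.

Run it on the restriction of $f$ to the null space of $A$. The convex solve with $r=0$ and $\varphi(d)=\frac12\|d\|^2+\nabla f(x)^Td$ returns

$$-d=\nabla f(x)+A^T\delta,$$

which is the gradient of this restriction at $x$. At the final point, take $\lambda=\delta$.

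For comparison, cubic regularization on the null space needs only $O(\Delta\rho^{1/2}\varepsilon^{-3/2})$ subproblems [6]. In this model, requiring the subproblems to be convex therefore costs a factor of order $(L^2/(\rho\varepsilon))^{1/4}$.

**Theorem 4.2** Under Assumption 2.2, $e_k\le1/T_k\big(\frac{\kappa+1}{\kappa-1}\big)$. This bound is approached by using the fixed matrix $H+\ell'I$ with Chebyshev step lengths and letting $\ell'\downarrow\ell$.

**Proof** Let $\ell'>\ell$, $W=H+\ell'I$ and $x_0=0$. Let $d_i$ minimize $\frac12d^TWd+\nabla f(x_i)^Td$ subject to $Ad=0$, and put $x_{i+1}=x_i+\alpha_id_i$.

Then $d_i=-Q(x_i-x^*)$, where the operator $Q$ on the null space of $A$ is defined by $u^TWQv=u^THv$. It is self-adjoint for the inner product given by $W$, and its spectrum lies in

$$\Big[\frac\gamma{\gamma+\ell'},\;\frac L{L+\ell'}\Big].$$

Let $\kappa'$ be the ratio of these endpoints. Choose $1/\alpha_0,\dots,1/\alpha_{k-1}$ to be the zeros of $T_k$ transplanted to this interval. Then

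$$\|x_k-x^*\|_W\le\frac{\|x^*\|_W}{T_k\big(\frac{\kappa'+1}{\kappa'-1}\big)}.$$

On the null space, $|u|_*^2\le\|u\|_W^2\le\frac{\gamma+\ell'}{\gamma+\ell}|u|_*^2$. Letting $\ell'\downarrow\ell$ completes the proof.

Theorems 3.2 and 4.2 determine the optimal number of calls to within one. For large $\kappa$ and small relative error $\varepsilon$, this number is asymptotic to $\frac12\sqrt\kappa\log(2/\varepsilon)$. The dimension $O(k)$ in Theorem 3.2 is also of the best possible order, since $m$ products reveal $A$.

Finally, we compare these bounds with Algorithm A of [1]. Apply it from the origin to

$$\min\ \frac\gamma2(p-1)^2-\frac\ell2q^2\quad\text{s.t.}\quad q=0.$$

The first diagonal entry of $W_k$ is at least $\gamma+\ell$, and the step length is at most one. Therefore

$$|p_{k+1}-1|\ge\frac{\ell}{\ell+\gamma}\,|p_k-1|.$$

Algorithm A thus needs at least $(\ell/\gamma)\log(1/\varepsilon)$ iterations to reach relative error $\varepsilon$, whereas $\kappa\le1+\ell/\gamma$. When $L\ge\ell\ge\gamma$, the number $\kappa$ has order $\ell/\gamma$. Better step lengths then reduce the factor $\ell/\gamma$ to its square root, and no convexifying method reduces its order further.

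## 5 Conclusions

We have determined the dimension-free limits of deterministic methods that see linear equality constraints only through products and convex subproblems. For objectives with bounded, Lipschitz Hessian, the optimal complexity has order $\varepsilon^{-7/4}$, even with exact derivatives of all orders. For indefinite quadratic programs satisfying the second-order sufficient condition, the optimal rate is linear, and a shifted Hessian with Chebyshev steps is optimal to within one call.

To reach the order $\varepsilon^{-3/2}$, or a superlinear rate independent of the dimension, a deterministic improvement of [1] must leave this model. It could, for example, use the entries of the constraint matrix when it modifies the Hessian. Our proofs do not cover randomized methods.

## References

[1] Zhang X H. A regularized Newton method for equality constrained nonconvex optimization[J]. *J. of Math. (PRC)*, 2015, 35(1): 1–11.

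[2] Ueda K, Yamashita N. Convergence properties of the regularized Newton method for the unconstrained nonconvex optimization[J]. *Appl. Math. Optim.*, 2010, 62: 27–46.

[3] Jarre F. On an approximation of the Hessian of the Lagrangian[R]. Optimization Online, 2003.

[4] Diehl M, Jarre F, Vogelbusch C H. Loss of superlinear convergence for an SQP-type method with conic constraints[J]. *SIAM J. Optim.*, 2006, 16: 1201–1210.

[5] Verschueren R, Zanon M, Quirynen R, Diehl M. A sparsity preserving convexification procedure for indefinite quadratic programs arising in direct optimal control[J]. *SIAM J. Optim.*, 2017, 27: 2085–2109.

[6] Nesterov Y, Polyak B T. Cubic regularization of Newton method and its global performance[J]. *Math. Program.*, 2006, 108: 177–205.

[7] Dimou N, O'Neill M J. A sequential cubic programming method with second-order complexity guarantees for equality constrained optimization[R]. arXiv:2604.02747, 2026.

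[8] Nemirovsky A S. Information-based complexity of linear operator equations[J]. *J. Complexity*, 1992, 8: 153–175.

[9] Ouyang Y, Xu Y. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems[J]. *Math. Program.*, 2021, 185: 1–35.

[10] Woodworth B, Srebro N. Tight complexity bounds for optimizing composite objectives[C]. *Advances in Neural Information Processing Systems* 29, 2016.

[11] The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness[R]. arXiv:2612.32206, 2026.

[12] Zhou D. Sharp first-order lower bounds for higher-order smooth nonconvex optimization[R]. arXiv:2606.05438, 2026.

[13] Carmon Y, Duchi J C, Hinder O, Sidford A. Lower bounds for finding stationary points II: first-order methods[J]. *Math. Program.*, 2021, 185: 315–355.

[14] Ruhe A. Rational Krylov sequence methods for eigenvalue computation[J]. *Linear Algebra Appl.*, 1984, 58: 391–405.

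[15] Carmon Y, Duchi J C, Hinder O, Sidford A. Lower bounds for finding stationary points I[J]. *Math. Program.*, 2020, 184: 71–120.

[16] Fadell E, Husseini S. An ideal-valued cohomological index theory with applications to Borsuk–Ulam and Bourgin–Yang theorems[J]. *Ergodic Theory Dynam. Systems*, 1988, 8*: 73–85.

[17] Milnor J W, Stasheff J D. *Characteristic classes*[M]. Princeton: Princeton University Press, 1974.

[18] Ortega J M, Rheinboldt W C. *Iterative solution of nonlinear equations in several variables*[M]. New York: Academic Press, 1970.

[19] Li H, Lin Z. Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity[J]. *J. Mach. Learn. Res.*, 2023, 24(157): 1–37.
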